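\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calT{{\cal T}}
\def\calK{{\cal K}}
\def\calP{{\cal P}}
\def\calQ{{\cal Q}}
\def\scrU{{\mathscr U}}
\def\HS{{\rm HS}}
\def\one{{\bf 1}}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\kotimes{\otimes\cdots\otimes}
\def\ktimes{\times\cdots\times}

\begin{document}

\title{Sums of Incoherent Tensors and the Sample Size for Their Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for exact tensor completion usually require the subspaces spanned by the fibers to be incoherent. Addition destroys this property, and we ask what is left of it in a sum of $m$ incoherent tensors when nothing is assumed about how the terms are related. We show that at most one mode is lost with each added term: on such sums, the spectral and nuclear norms are equivalent to incoherent norms with $m-1$ unconstrained modes, and no smaller number will do. This leads to a restricted isometry property for entry sampling and to the minimax sample size for completion. For $d\ktimes d$ tensors of order $k\ge 2m\ge4$ whose terms have bounded rank and coherence, a small relative error takes order $d^m$ entries, whereas exact recovery takes order $d^{2m-1}$. For exact recovery we also determine the dependence on the coherence and on the failure probability, including the leading constant as that probability tends to zero.
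\end{abstract}

\section{Introduction}

Many tensor models are additive. A CP decomposition is a sum of rank one tensors, a block term decomposition (De Lathauwer, 2008) is a sum of tensors of low Tucker rank, and the error of a low rank estimate is a difference of two such objects. Rank is subadditive, but incoherence, the other standard assumption in tensor completion, is not. This suggests a basic question: How much incoherence survives in a sum of incoherent tensors, and how many entries does it take to complete such a sum?

Throughout, $T\in\R^{d\ktimes d}$ is a tensor of order $k$, and $d\ge2$. We observe its entries on a set $\Omega$ that contains each $\omega\in[d]^k$ independently with probability $p$, and we call $n=pd^k$ the sample size. The operator $\calP_\Omega$ sets the entries outside $\Omega$ to zero.

\subsection{Sums of incoherent tensors}

Fix $\delta\in[d^{-1/2},1]$ and write $\lam=d\delta^2$. A subspace $L\subset\R^d$ is {\it $\delta$-incoherent} if $\|v\|_{\infty}\le\delta\|v\|_2$ for all $v\in L$. Equivalently, the rows of the orthogonal projection onto $L$ have length at most $\delta$; in particular $\dim L\le\lam$. An $r$ dimensional subspace with coherence $\mu$ in the sense of Cand\`es and Recht (2009) corresponds to $\lam=\mu r$. A tensor is $\delta$-incoherent if it belongs to $L_1\kotimes L_k$ for some $\delta$-incoherent $L_1,\ldots,L_k$. We study the class
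$$
\calT_m(\delta)=\{A_1+\cdots+A_m:\ \hbox{each $A_i$ is $\delta$-incoherent}\},\qquad \calT_0(\delta)=\{0\}.
$$
The terms have their own subspaces and arbitrary sizes. The class includes every CP tensor with incoherent factors,
\begin{equation}\label{eq:cp}
T=\sum_{i=1}^m u_{i1}\kotimes u_{ik},\qquad \|u_{ij}\|_\infty\le\delta\|u_{ij}\|_2 .
\end{equation}

The usual measure of coherence says nothing about these sums. Let $\one$ be the vector of ones and $e_1,\ldots,e_d$ the coordinate vectors. Both terms of
\begin{equation}\label{eq:example}
\one^{\otimes k}-(\one-e_1)^{\otimes k}
\end{equation}
have coherence at most $d/(d-1)$. Yet for $k\ge2$ the span of the fibers of their difference contains $e_1$ in every mode.

\subsection{Known sample size requirements}

Existing guarantees for exact completion exclude such cancellation. Some assume that the full span of the fibers is incoherent (Yuan and Zhang, 2016, 2017; Xia and Yuan, 2019; Liu and Moitra, 2020). For instance, Yuan and Zhang (2017) recover tensors of any fixed order and bounded rank and coherence from $O(d^{3/2}\log^2d)$ entries. Others start from (\ref{eq:cp}) and require orthogonal or nearly orthogonal factors (Jain and Oh, 2014; Potechin and Steurer, 2017; Cai et al., 2022). Hamaguchi and Tanigawa (2024) replace incoherence by genericity, and show that $(1+o(1))d\log d$ entries determine a generic tensor of fixed CP rank.

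Barak and Moitra (2016) and Ghadermarzy, Plan and Y\i lmaz (2019) need no relation among the terms, and the latter use only $O(d)$ entries. Their conclusions are approximate, however, and the error is measured against the size of the terms or of the largest entry. These results leave open whether incoherence of the terms alone permits exact completion from a vanishing fraction of the entries.

\subsection{Incoherent norms with free modes}

The incoherent norms of Yuan and Zhang (2017) provide the right description of a sum, once the number of unconstrained modes is allowed to vary. For $0\le q\le k$, let
$$
\scrU_q=\{u_1\kotimes u_k:\ \|u_j\|_2\le1\hbox{ for all }j,\ \ \|u_j\|_\infty\le\delta\hbox{ for all but at most $q$ values of }j\},
$$
and define
$$
\|X\|_{\circ,q}=\max_{U\in\scrU_q}\langle X,U\rangle,\qquad
\|X\|_{\star,q}=\max_{\|Y\|_{\circ,q}\le1}\langle X,Y\rangle .
$$
We say that these norms have $q$ {\it free modes}. The unit ball of $\|\cdot\|_{\star,q}$ is the convex hull of $\scrU_q$. Taking $q=k$ gives the spectral norm $\|\cdot\|$ and the nuclear norm $\|\cdot\|_*$, while $q=2$ gives the norms of Yuan and Zhang. We write $\|\cdot\|_\HS$ and $\|\cdot\|_{\max}$ for the entrywise $\ell_2$ and $\ell_\infty$ norms.

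\subsection{Outline}

Our main result is that, for $k\ge2m\ge4$ and $2\le\lam\le d^{1/(20k)}$, the sample size needed to recover each member of $\calT_m(\delta)$ exactly with failure probability $\eta\in[e^{-d^{1/3}},1/16]$ is of order
$$
\lam^{k-2m+1}d^{2m-1}\log(\lam/\eta).
$$
When $\log\lam=o(\log(1/\eta))$ the leading constant is one, both for $\calT_m(\delta)$ and for its subclass (\ref{eq:cp}). Thus, for fixed $\lam$ and $\eta$, two terms take $\Theta(d^3)$ entries at every order $k\ge4$, and three terms take $\Theta(d^5)$ at every order $k\ge6$. There is no factor of $\log d$. If $k<2m$, a vanishing failure probability requires $p\to1$. Approximation is polynomially cheaper: order $d^m$ entries are necessary and sufficient for a small relative error, and minimizing $\|\cdot\|_{\star,m-1}$ attains this rate.

Section \ref{sec:alg} shows that a sum of $m$ terms needs $m-1$ free modes. Section \ref{sec:conc} uses the underlying decomposition to prove a restricted isometry property that involves no condition number. Section \ref{sec:main} contains the completion results, and Section \ref{sec:dis} discusses their limitations. Positive constants $C,c,C_0$ depend only on $k$, and $C,c$ may change from line to line.

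\section{Incoherent Norms of a Sum}\label{sec:alg}

For $F\subset[k]$, let $\omega_F=(\omega_j)_{j\in F}$. Fixing $\omega_F=a$ gives a tensor $X(a,\cdot)$ of order $k-|F|$, which we call a slice. Applying a matrix in mode $j$ means multiplying every mode-$j$ fiber by it.

Call a matrix {\it flat} if it is a product of one or more orthogonal projections onto $\delta$-incoherent subspaces. A flat matrix is a contraction, its rows have length at most $\delta$, and its transpose is flat. The next lemma combines a telescoping sum of projections, of the kind used by Yuan and Zhang (2017), with the familiar device of spending one mode to annihilate one term of a decomposition.

\begin{lemma}\label{lm:peel}
Let $m\ge1$, and let $L^i_j$, $i\in[m]$, $j\in[k]$, be $\delta$-incoherent. There are at most $(k+1)^{m-1}$ operators $\Phi_\pi=M_{\pi1}\kotimes M_{\pi k}$, depending only on these subspaces, such that
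$$
X=\sum_\pi\Phi_\pi X\qquad\hbox{for all }X\in\sum_{i=1}^mL^i_1\kotimes L^i_k .
$$
Every $M_{\pi j}$ is a contraction, and each $\Phi_\pi$ has at most $m-1$ factors that are not flat.
\end{lemma}

\begin{proof}
We use induction on $m$, for all orders at once. Order zero is trivial. Let $P_j$ project onto $L_j^1$ and put $P_j^\perp=I-P_j$. For $m=1$, take the single operator $P_1\kotimes P_k$. For $m>1$, write
\begin{equation}\label{eq:tel}
X=(P_1\kotimes P_k)X+\sum_{j=1}^k(P_1\kotimes P_{j-1}\otimes I\kotimes I)X_j,
\end{equation}
where $X_j$ is obtained by applying $P_j^\perp$ to $X$ in mode $j$. This operation annihilates the first term of $X$. Hence every slice of $X_j$ obtained by fixing $\omega_j$ lies in $\sum_{i\ge2}\bigotimes_{l\ne j}L_l^i$.

The induction hypothesis gives at most $k^{m-2}$ operators $\Phi'_\pi$ on the modes other than $j$ that serve for all these slices. Thus $X_j=\sum_\pi(P_j^\perp\otimes\Phi'_\pi)X$, with $P_j^\perp$ acting in mode $j$. Each operator in this sum has at most $m-1$ factors that are not flat, and multiplication by $P_l$ preserves flatness. Substitution in (\ref{eq:tel}) yields at most $1+k^{m-1}\le(k+1)^{m-1}$ operators.
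\end{proof}

Our lower bounds come from the identity
\begin{equation}\label{eq:diff}
\sum_{i=0}^s(-1)^i\binom si\bigotimes_{j=1}^s\Big(v_j-\frac is\,w_j\Big)=\frac{s!}{s^s}\,w_1\kotimes w_s,\qquad s\ge1,
\end{equation}
which evaluates the $s$th finite difference of a polynomial of degree $s$ in $i$. If $\lam\ge2$, each vector $\one-(i/s)e_a$ spans a $\delta$-incoherent line. Therefore
\begin{equation}\label{eq:spike}
e_{a_1}\kotimes e_{a_s}\otimes z_{s+1}\kotimes z_k\in\calT_{s+1}(\delta)
\end{equation}
for all $0\le s\le k$, $a_j\in[d]$ and $z_j\in\{\pm1\}^d$.

\begin{theorem}\label{th:norm}
Let $1\le m\le k+1$ and $\kappa=(k+1)^{m-1}$. Every $X\in\calT_m(\delta)$ satisfies
$$
\|X\|_{\circ,m-1}\le\|X\|\le\kappa\|X\|_{\circ,m-1},\qquad
\|X\|_*\le\|X\|_{\star,m-1}\le\kappa\|X\|_*,
$$
and $\|X\|_{\max}\le\kappa\,\delta^{k-m+1}\|X\|$. If $\lam\ge2$, there is an $X\in\calT_m(\delta)$ with $\|X\|=\|X\|_*=1$ such that, for all $q<m-1$,
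$$
\|X\|_{\circ,q}\le\delta^{m-1-q}\qquad\hbox{and}\qquad\|X\|_{\star,q}\ge\delta^{-(m-1-q)}.
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:norm}]
The first inequality in each chain follows from $\scrU_{m-1}\subset\scrU_k$. The operators of Lemma \ref{lm:peel} and their adjoints map $\scrU_k$ into $\scrU_{m-1}$. So, for $U\in\scrU_k$,
$$
\langle X,U\rangle=\sum_\pi\langle X,\Phi_\pi^\top U\rangle\le\kappa\|X\|_{\circ,m-1}.
$$
Taking convex hulls gives $\|\Phi_\pi X\|_{\star,m-1}\le\|X\|_*$, and summing over $\pi$ proves the nuclear norm bound. If $U=e_\omega:=e_{\omega_1}\kotimes e_{\omega_k}$, then $\Phi_\pi^\top U$ is a rank one tensor of norm at most $\delta^{k-m+1}$, which bounds $\|X\|_{\max}$.

For the last claim take $X=e_1^{\otimes(m-1)}\otimes(\one/\sqrt d)^{\otimes(k-m+1)}$, as (\ref{eq:spike}) permits. A member of $\scrU_q$ obeys the $\ell_\infty$ constraint in at least $m-1-q$ of the first $m-1$ modes, so $\|X\|_{\circ,q}\le\delta^{m-1-q}$. Finally, $1=\langle X,X\rangle\le\|X\|_{\circ,q}\|X\|_{\star,q}$.
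\end{proof}

For $k\ge3$ and small $\delta$, the norms of Yuan and Zhang are thus equivalent to the usual ones on sums of three incoherent tensors, but not on sums of four. The theorem also repairs a step in Section 3 of the arXiv version of their paper, where a spectral norm approximation bound is deduced from the assertion that a difference of incoherent tensors is incoherent. Example (\ref{eq:example}) contradicts that assertion. The case $m=2$ of Theorem \ref{th:norm} gives the required comparison for any two $\delta$-incoherent tensors, at the cost of a factor $k+1$. Their completion theorem does not use this step.

\section{Concentration over Sums of Incoherent Tensors}\label{sec:conc}

Fix $\delta$-incoherent subspaces $L_1,\ldots,L_k$ and an integer $0\le s\le k-1$, and let
$$
\calK_s=L_1\kotimes L_k+\calT_s(\delta).
$$
One term of a member of $\calK_s$ lies in a fixed space, while the other $s$ terms may depend on $\Omega$. Jain, Meka and Dhillon (2010) showed that entry sampling nearly preserves the norms of all incoherent low rank matrices. Members of $\calK_s$ may instead be supported on a single slice, so a different argument is needed.

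\begin{theorem}\label{th:rip}
Let $0<\eps<1$ and $t\ge\log d$. If $n\ge C\eps^{-4}\lam^{4k}d^st$, then with probability at least $1-e^{-t}$,
$$
\left|\,p^{-1}\|\calP_\Omega X\|_\HS^2-\|X\|_\HS^2\right|\le\eps\|X\|_\HS^2\qquad\hbox{for all }X\in\calK_s .
$$
\end{theorem}

Let $P_j$ project onto $L_j$. For $S\subset[k]$, let $\calQ_S$ apply $P_j^\perp$ in the modes $j\in S$ and $P_j$ in the other modes, and put $\calQ=\sum_{|S|\le s}\calQ_S$. For $s=1$ this is the projection used by Yuan and Zhang (2017) to describe the subdifferential. The proof compares $X$ with $\calQ X$ through the following lemma, which is proved in the Appendix. What matters is that the sets $F$ and $G$ are different.

\begin{lemma}\label{lm:two}
Let $s\ge1$, $X\in\calK_s$ and $\|X\|_\HS=1$. There are functions $g_F:[d]^F\to[0,\infty)$ with $\|g_F\|_2\le1$, indexed by the sets $F\subset[k]$ of size $s$, such that for all $\omega$,
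$$
\left|X(\omega)^2-(\calQ X)(\omega)^2\right|\le C_0\,\delta^{2(k-s)}\max_{F\ne G}g_F(\omega_F)\,g_G(\omega_G).
$$
\end{lemma}

We also use two consequences of Theorems 1.6 and 1.1 of Tropp (2012) for independent $N\times N$ random matrices $Z_i$ with $\|Z_i\|\le b$. If they have mean zero and both $\|\sum\E Z_iZ_i^\top\|$ and $\|\sum\E Z_i^\top Z_i\|$ are at most $b$, then
\begin{equation}\label{eq:bern}
\P\Big\{\Big\|\sum Z_i\Big\|\ge u\Big\}\le2N\exp\{-3u^2/(8b)\},\qquad0<u\le1 .
\end{equation}
If they are positive semidefinite and $\sum\E Z_i=pI$, then
\begin{equation}\label{eq:chern}
\P\Big\{\sum Z_i\hbox{ is singular}\Big\}\le N\exp(-p/b).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:rip}]
By homogeneity assume $\|X\|_\HS=1$. Put
$$
\xi_\omega=p^{-1}1\{\omega\in\Omega\},\qquad\Delta=n/d^s=pd^{k-s},\qquad\Lambda=\lam^{k-s},
$$
so that $\delta^{2(k-s)}=\Lambda d^{s-k}$. We must bound $|\sum_\omega(\xi_\omega-1)X(\omega)^2|$.

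We begin with the fixed space. Since $\|\calQ e_\omega\|_\HS^2\le2^k\delta^{2(k-s)}$, inequality (\ref{eq:bern}) applies to the operators $(\xi_\omega-1)(\calQ e_\omega)(\calQ e_\omega)^\top$ with $b=2^k\Lambda/\Delta$. Outside an event of probability $2d^k\exp(-c\eps^2\Delta/\Lambda)$,
\begin{equation}\label{eq:fixed}
\Big|\sum_\omega(\xi_\omega-1)(\calQ X)(\omega)^2\Big|\le\eps/4\qquad\hbox{for all }X.
\end{equation}
If $s=0$, then $X=\calQ X$ and we are done. Otherwise let $f_X(\omega)=X(\omega)^2-(\calQ X)(\omega)^2$. In the manner of Friedman, Kahn and Szemer\'edi (1989), we treat its large and small values separately. The threshold is
$$
\tau=C_0\Lambda d^{s-k}K^2/d,
$$
where $K\ge1$ will be chosen below.

Consider the large values. For distinct $F,G$ of size $s$, define the $d^s\times d^s$ matrix
$$
H_{FG}=d^{s-k}\sum_\omega\xi_\omega\,e_{\omega_F}e_{\omega_G}^\top .
$$
The rows and columns of $\E H_{FG}$ sum to one. Its entries are at most $1/d$, because $|F\cup G|\ge s+1$. Apply (\ref{eq:bern}) with $b=1/\Delta$, and the scalar Chernoff bound to each row and column. Outside an event of probability $Cd^s\exp(-c\Delta/K^2)$, every $H_{FG}$ has row and column sums at most $2$ and satisfies $\|H_{FG}-\E H_{FG}\|\le1/K$. This event does not depend on $X$.

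Take $g_F$ from Lemma \ref{lm:two} and set $\tilde g_F=g_F1\{g_F^2\ge K/d\}$. Then $\|\tilde g_F\|_1\le\sqrt{d/K}$, and so
$$
\tilde g_F^\top H_{FG}\,\tilde g_G\le1/K+\|\tilde g_F\|_1\|\tilde g_G\|_1/d\le2/K .
$$
If positive numbers satisfy $xy>K^2/d$ and $y^2<K/d$, then $y<x/K$ and hence $xy<x^2/K$. Applying this observation to the maximizing pair in Lemma \ref{lm:two} gives
$$
|f_X(\omega)|1\{|f_X(\omega)|>\tau\}\le C_0\Lambda d^{s-k}\sum_{F\ne G}
\left\{\frac{g_F(\omega_F)^2+g_G(\omega_G)^2}{K}+\tilde g_F(\omega_F)\tilde g_G(\omega_G)\right\}.
$$
Sum over $\omega$ with weights $\xi_\omega$, using the bounds on $H_{FG}$, and then with weights $1$, using those on $\E H_{FG}$. We obtain
\begin{equation}\label{eq:heavy}
\sum_\omega(\xi_\omega+1)|f_X(\omega)|1\{|f_X(\omega)|>\tau\}\le C\Lambda/K\le\eps/4,
\end{equation}
on taking $K$ to be a sufficiently large constant multiple of $\Lambda/\eps$.

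For the small values, let $\bar f_X$ be $f_X$ clipped to $[-\tau,\tau]$. Since $\|f_X\|_1\le2$, we have $\|\bar f_X\|_2^2\le2\tau$. For fixed $X$, the scalar Bernstein inequality yields
\begin{equation}\label{eq:light}
\P\Big\{\Big|\sum_\omega(\xi_\omega-1)\bar f_X(\omega)\Big|>\eps/8\Big\}\le2\exp(-c\eps^2p/\tau)\le2\exp(-c\eps^4d\Delta/\Lambda^3).
\end{equation}
The Tucker ranks of $X$ are at most $R=\min\{d,\lfloor k\lam\rfloor\}$. Thus $X$ is specified by a unit core in $\R^{R^k}$ and $k$ matrices of size $d\times R$ with orthonormal columns. Cover the core in Euclidean norm and the matrices in operator norm. The volume bound shows that, for $0<\gamma<1$, the unit vectors of $\calK_s$ contain a $\gamma$-net of cardinality at most
\begin{equation}\label{eq:net}
(C/\gamma)^{R^k+kRd}.
\end{equation}
Take $\gamma=\eps p/32$. Since $d^k\ge n\ge\eps^{-4}$, the logarithm of (\ref{eq:net}) is at most $C\lam^kd\log d$. Also $\|\bar f_X-\bar f_{X'}\|_1\le4\|X-X'\|_\HS$ for unit $X,X'$, and $|\xi_\omega-1|\le1/p$. A union bound in (\ref{eq:light}) therefore gives $|\sum_\omega(\xi_\omega-1)\bar f_X(\omega)|\le\eps/4$ for all unit $X\in\calK_s$, except with probability
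$$
2\exp\big(C\lam^kd\log d-c\eps^4d\Delta/\Lambda^3\big).
$$
Combining this with (\ref{eq:fixed}) and (\ref{eq:heavy}) proves the inequality. As $\Lambda\le\lam^k$ and $\Delta\ge C\eps^{-4}\lam^{4k}t$, the three exceptional probabilities sum to at most $e^{-t}$.
\end{proof}

For $s\ge1$ and fixed $\lam\ge2$, the order $d^s\log d$ is optimal. If $n\le\frac12d^s\log d$, then with probability tending to one some slice $\omega_{[s]}=a$ contains no observation. By (\ref{eq:diff}), the indicator of that slice lies in $\calK_s$ when each $L_j$ is spanned by $\one$.

Theorem \ref{th:rip} also shows that completion is stable, however large the cancellation among the terms.

\begin{corollary}\label{co:noise}
Let $k\ge2m\ge2$, $T\in\calT_m(\delta)$, $\beta\ge1$ and $n\ge C\beta\lam^{4k}d^{2m-1}\log d$. Suppose the observed entries carry independent $N(0,\sigma^2)$ errors. With probability at least $1-3d^{-\beta}$, every $\widehat T\in\calT_m(\delta)$ whose residual sum of squares does not exceed that of $T$ satisfies
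$$
d^{-k}\|\widehat T-T\|_\HS^2\le C\beta\sigma^2(\lam^k+\lam d)(\log d)/n .
$$
\end{corollary}

\begin{proof}
Define $\calK_{2m-1}$ using the subspaces of the first term of $T$, so that it contains $X=\widehat T-T$. Let $\zeta$ be the tensor of errors, extended by zero outside $\Omega$. On the event of Theorem \ref{th:rip} with $\eps=1/2$ and $t=\beta\log d$,
$$
(p/2)\|X\|_\HS^2\le\|\calP_\Omega X\|_\HS^2\le2\langle\zeta,X\rangle .
$$
Given such an $\Omega$, the variable $\langle\zeta,Z\rangle$ is Gaussian with variance at most $2p\sigma^2$ for each unit $Z\in\calK_{2m-1}$. With probability at least $1-d^{-\beta}$, its maximum over the net (\ref{eq:net}) with $\gamma=d^{-k}$ is at most $C\sigma\{p\beta(\lam^k+\lam d)\log d\}^{1/2}$. With the same probability, the discretization error is at most $d^{-k}\|\zeta\|_\HS\le C\sigma(d^{-k}\beta\log d)^{1/2}$. Since $p\ge d^{-k}$, the claim follows.
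\end{proof}

\section{Tensor Completion}\label{sec:main}

With $\sigma=0$, Corollary \ref{co:noise} gives exact recovery from $O(\lam^{4k}d^{2m-1}\log d)$ entries. It uses only that one term of $T$ is fixed before sampling. By using all $m$ terms we can remove the logarithm and find the correct constant. Write
$$
n_0=\lam^{k-2m+1}d^{2m-1}.
$$
Below, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$ with $k$ fixed, uniformly in the other parameters.

\begin{theorem}\label{th:main}
Let $m\ge2$, $k\ge2m$ and $2\le\lam\le d^{1/(20k)}$, with $d$ sufficiently large in terms of $k$.
\begin{enumerate}
\item[(i)] For every $T\in\calT_m(\delta)$, the probability that another member of $\calT_m(\delta)$ agrees with $T$ on $\Omega$ is at most
$$
C\lam^k\exp\{-(1-o(1))\,n/n_0\}.
$$
\item[(ii)] If $n\le n_0\sqrt d$, every estimator $\widehat T$, possibly randomized, satisfies
$$
\sup_{T\in\calT_m(\delta)}\P\{\widehat T\ne T\}\ge\min\Big\{\frac12,\ \frac\lam{16}\exp\{-(1+o(1))\,n/n_0\}\Big\}.
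$$
Over the tensors (\ref{eq:cp}) alone, the supremum is at least $\frac12\exp\{-(1+o(1))\,n/n_0\}$.
\end{enumerate}
\end{theorem}

Let $n_*(\eta)$ be the infimum of the sample sizes at which some estimator has failure probability at most $\eta$ for each $T\in\calT_m(\delta)$. Part (i) applies to any estimator that returns a member of the class consistent with the data. Hence, for $e^{-d^{1/3}}\le\eta\le1/16$,
$$
(1-o(1))\log\frac\lam{16\eta}\le\frac{n_*(\eta)}{n_0}\le(1+o(1))\log\frac{C\lam^k}\eta ,
$$
as announced in the Introduction. The condition on the order is necessary. If $k<2m$, separate the even and odd terms of (\ref{eq:diff}) with $s=k$, $v_j=\one$ and $w_j=e_1$. This gives two tensors of the form (\ref{eq:cp}) that differ in one entry, so the minimax failure probability is at least $(1-p)/2$.

To prove (i), we first make the combined subspaces of $T$ incoherent by shrinking a few coordinates. The lemma that allows this is due to Cohen et al.\ (2015); the Appendix includes a short proof.

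\begin{lemma}\label{lm:weight}
For every subspace $V\subset\R^d$ and $\delta_1\in[d^{-1/2},1]$, there is a diagonal matrix $D$ such that $DV$ is $\delta_1$-incoherent, the diagonal entries lie in $[0,1]$, and at most $\delta_1^{-2}\dim V$ of them differ from one.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $s=2m-1$ and $x=n/n_0=p\,\delta^{-2(k-s)}$.

We start with (i), for which we may assume $x\ge1$. Let $L_j^i$, $i\le m$, be the subspaces of the terms of $T$, and let $V_j=\sum_{i\le m}L_j^i$, so that $\dim V_j\le m\lam$. Set $\lam_1=d^{1/(8k)}$ and $\delta_1=\sqrt{\lam_1/d}$, and let $D_j$ be the matrix given by Lemma \ref{lm:weight} for $V_j$. These objects do not depend on $\Omega$. For any $\delta$-incoherent subspace $L$ and $v\in L$,
$$
\|D_jv\|_2^2\ge(1-\theta)\|v\|_2^2,\qquad\theta=m\lam\delta^2/\delta_1^2\le md^{-1/(40k)}.
$$
For large $d$, it follows that $D_j$ is injective on $L$ and that $D_jL$ is $\delta_2$-incoherent, where $\delta_2=\delta/\sqrt{1-\theta}\le\delta_1$.

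Suppose $T'\in\calT_m(\delta)$ differs from $T$ but agrees with it on $\Omega$. Denote its subspaces by $L_j^i$, $m<i\le2m$. Choose $S\subset[k]$ minimal under inclusion such that applying $D_j$ to $T-T'$ in all modes $j\notin S$ leaves a nonzero tensor $X$. Such a set exists because $S=[k]$ qualifies. The $D_j$ are diagonal, so $\calP_\Omega X=0$. By minimality, applying $D_j$ in any mode $j\in S$ annihilates $X$.

Each mode in $S$ can now be used to delete any one of the $2m$ terms of $X$. Indeed, given $j\in S$ and $i\in[2m]$, injectivity provides a matrix $E$ with $ED_jv=v$ on $L_j^i$. Applying $I-ED_j$ in mode $j$ leaves $X$ unchanged and annihilates its $i$th term. In every other mode, the fibers of the surviving terms stay in their subspaces. With $q=|S|$, we conclude that
\begin{equation}\label{eq:delete}
X(a,\cdot)\in\sum_{i\notin J}\ \bigotimes_{j\notin S}D_jL_j^i\qquad\hbox{for all }a\in[d]^S\hbox{ and }J\subset[2m]\hbox{ with }|J|\le q .
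\end{equation}
Since $X\ne0$, this forces $q\le s$. We bound the probabilities of the two possible cases.

{\it Case $q<s$.} Delete $\min\{q,m\}$ of the terms that come from $T'$. By (\ref{eq:delete}), some nonzero slice $X(a,\cdot)$ vanishes at all its observed positions and belongs to
$$
\bigotimes_{j\notin S}D_jV_j+\calT_{s'}(\delta_1),\qquad s'=\max\{m-q,0\},
$$
where the tensors have order $k'=k-q$. Because $m\ge2$, we have $m\le s-1$, and so
$$
k'-s'=k-\max\{m,q\}\ge k-s+1,\qquad pd^{k'-s'}\ge xd .
$$
Also $\lam_1^{4k'}\le\sqrt d$. For fixed $(S,a)$, Theorem \ref{th:rip} therefore applies to the observations in the slice, with $\eps=1/2$ and $t=cx\sqrt d$. There are at most $(d+1)^k$ pairs $(S,a)$. The probability of this case is thus at most $(d+1)^k\exp(-cx\sqrt d)\le e^{-x}$.

{\it Case $q=s$.} Fix $j\in S$. The other $s-1\ge m$ modes of $S$ suffice to delete all terms that come from $T'$. Hence the mode-$j$ fibers of $X$ lie in $V_j$. Choose in advance a set $I_j\subset[d]$ of size $\dim V_j$ such that restriction to $I_j$ is injective on $V_j$. A tensor product of injective maps is injective, so $X(a,\cdot)\ne0$ for some $a\in\prod_{j\in S}I_j$. There are only $2^k(m\lam)^s$ or fewer such pairs $(S,a)$, which is why no factor of $\log d$ arises.

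By (\ref{eq:delete}) with $J=\{2,\ldots,2m\}$, this slice lies in the fixed space $W_S=\bigotimes_{j\notin S}D_jL_j^1$, of dimension at most $\lam^{k-s}$. Let $y_\nu$ be the projection of the coordinate tensor $e_\nu$, $\nu\in[d]^{[k]\setminus S}$, onto $W_S$. Then $\|y_\nu\|_\HS^2\le\delta_2^{2(k-s)}$. The operator $\sum_\nu1\{(a,\nu)\in\Omega\}y_\nu y_\nu^\top$ on $W_S$ has mean $pI$, and the slice lies in its kernel. By (\ref{eq:chern}) and a union bound, this case has probability at most
$$
2^k(m\lam)^s\lam^{k-s}\exp\{-(1-\theta)^{k-s}x\}.
$$
Together the two cases prove (i).

For (ii), we split (\ref{eq:diff}) into even and odd terms. This moment matching device is standard for mixtures; see Rabani, Schulman and Swamy (2014) and Vandermeulen and Scott (2019). We repeat it on diagonal blocks, following Cand\`es and Tao (2010). Let $b=\lceil\delta^{-2}\rceil$, and choose $r=\lfloor d/(b+1)\rfloor\ge\lam/4$ disjoint subsets of $[d]$ of size $b+1$. In the $\ell$th subset, let $v_\ell$ be the indicator of $b$ coordinates and $w_\ell$ the indicator of the remaining one. For $0\le i\le s$ and $z\in\{0,1\}^r$, define
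$$
B_{\ell,i}=\binom si\Big(v_\ell+\frac is\,w_\ell\Big)^{\otimes s}\otimes v_\ell^{\otimes(k-s)},\qquad
T_z=\sum_{i=0}^{m-1}\sum_{\ell=1}^rB_{\ell,\,2i+z_\ell}.
$$
Every factor has largest entry $1$ and length at least $1/\delta$. Disjointly supported vectors with this property span a $\delta$-incoherent subspace. Each inner sum is therefore $\delta$-incoherent, and $T_z\in\calT_m(\delta)$. By (\ref{eq:diff}),
$$
T_z-T_0=\frac{s!}{s^s}\sum_{\ell=1}^rz_\ell\,w_\ell^{\otimes s}\otimes v_\ell^{\otimes(k-s)} .
$$
Thus the bits $z_\ell$ affect disjoint sets of $b^{k-s}$ entries. The sample misses these sets independently, each with probability
$$
\rho=(1-p)^{b^{k-s}}=\exp\{-(1+o(1))x\},
$$
where we used $p\le x\delta^2\le\lam/\sqrt d=o(1)$. If $z$ is uniform, the bits whose sets are missed remain uniform given the data. Any estimator then fails with probability at least
$$
1-(1-\rho/2)^r\ge\min\{1/2,\ r\rho/4\}\ge\min\{1/2,\ \lam\rho/16\}.
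$$
Using only one block gives two tensors of the form (\ref{eq:cp}) and the bound $\rho/2$.
\end{proof}

The lower bound rests on a difference of two members of the class, which has $2m$ terms. For a small relative error only the $m$ terms of $T$ matter, and Theorem \ref{th:norm} suggests the convex program
\begin{equation}\label{eq:prog}
\min_X\|X\|_{\star,m-1}\qquad\hbox{subject to}\quad\calP_\Omega X=\calP_\Omega T .
\end{equation}
For $m=3$ this is the program of Yuan and Zhang (2017).

\begin{theorem}\label{th:approx}
Let $1\le m\le k$, $T\in\calT_m(\delta)$ and $n\ge\lam^{k-m+1}d^m$. Any solution $\widetilde T$ of (\ref{eq:prog}) satisfies
$$
\E\|\widetilde T-T\|_\HS^2\le C\lam^{k-1}\Big(\frac{\lam^{k-m+1}d^m}n\Big)^{1/2}\|T\|_\HS^2 .
$$
Conversely, if $\lam\ge2$, then for every $n$ and every estimator $\widehat T$ there is a nonzero $T$ of the form (\ref{eq:cp}) with $\E\|\widehat T-T\|_\HS^2\ge(1-n/d^m)\|T\|_\HS^2$.
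\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:approx}]
We combine Theorem \ref{th:norm} with a Rademacher complexity argument like that of Ghadermarzy et al.\ (2019). Let $q=m-1$ and $X=\widetilde T-T$. The Tucker ranks of $T$ are at most $m\lam$, so expanding $k-1$ modes in orthonormal bases gives $\|T\|_*^2\le(m\lam)^{k-1}\|T\|_\HS^2$. Hence
$$
\|X\|_{\star,q}^2\le4\|T\|_{\star,q}^2\le C\lam^{k-1}\|T\|_\HS^2 .
$$
Since $\calP_\Omega X=0$, we have $\|X\|_\HS^2=\sum_\omega(1-\xi_\omega)X(\omega)^2$. Tensors in the unit ball of $\|\cdot\|_{\star,q}$ have entries bounded by $\delta^{k-q}$. With independent random signs $\varepsilon_\omega$, symmetrization and the contraction principle give
$$
\E\sup_{\|Z\|_{\star,q}\le1}\sum_\omega(1-\xi_\omega)Z(\omega)^2\le C\delta^{k-q}\,\E\max_{U\in\scrU_q}\sum_\omega\varepsilon_\omega\xi_\omega U(\omega).
$$
Once the free modes are specified, each factor of $U$ ranges over a symmetric convex body. Replace each body by a $1/(2k)$-net in its own norm, of size at most $(4k+1)^d$. By multilinearity, this reduces the maximum by at most a factor of two. For fixed $U$, the sum has variance at most $1/p$ and summands bounded by $\delta^{k-q}/p$. Bernstein's inequality and a union bound show that the right side is at most
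$$
C\delta^{k-q}\big(\sqrt{d/p}+d\delta^{k-q}/p\big)=C(\sqrt y+y),\qquad y=\lam^{k-m+1}d^m/n\le1 .
$$
This proves the upper bound.

For the converse, take $T=e_1^{\otimes(m-1)}\otimes z\otimes\one^{\otimes(k-m)}$ with $z$ uniform on $\{\pm1\}^d$. It has the form (\ref{eq:cp}) by (\ref{eq:diff}). The $d^{k-m}$ entries affected by a given sign are all missed with probability at least $1-n/d^m$. On that event each of them has expected squared error at least one. Summing over the signs finishes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:dis}

A sum of incoherent tensors can be coherent in every mode taken separately, but it cannot concentrate in more than $m-1$ modes at once. This is enough for completion when the order is high. The sample size exponents, $m$ for relative error and $2m-1$ for exact recovery, depend on the number of terms and not on the order. The hard instances have nearly parallel factors, as in the degenerate decompositions of de Silva and Lim (2008). Comparison with the $d\log d$ entries that suffice for generic tensors shows how much is gained by assumptions that exclude them.

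The estimator behind Theorem \ref{th:main} solves a nonconvex feasibility problem, and we claim no efficient algorithm for it or for (\ref{eq:prog}). We do not know whether a convex program recovers every member of the class exactly from order $d^{2m-1}$ entries. We have also not optimized the range of $\lam$ in Theorem \ref{th:main} or its powers in Theorems \ref{th:rip} and \ref{th:approx}, and our bounds only place the coefficient of $\log\lam$ in $n_*(\eta)/n_0$ between $1$ and $k$.

\appendix

\section{Proof of Lemma \ref{lm:two}}

For $|F|=s$, call a tensor $Z$ {\it $F$-dominated} if $|Z(\omega)|\le(2\delta)^{k-s}h(\omega_F)$ for some $h\ge0$ with $\|h\|_2\le1$. Suppose $N_1,\ldots,N_k$ are contractions, and the rows of $N_l$ have length at most $2\delta$ for $l\notin F$. Then $(N_1\kotimes N_k)X$ is $F$-dominated. To see this, apply the $N_l$ with $l\in F$ first, let $h(a)$ be the Hilbert--Schmidt norm of the resulting slice at $a$, and use the Cauchy--Schwarz inequality in the other modes.

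In particular, if $|S|\le s$, then $\calQ_SX$ is $F$-dominated for every $F\supset S$.

Now let $|S|>s$ and choose any $j\in S$. Applying $P_j^\perp$ in mode $j$ annihilates the term of $X$ that lies in $L_1\kotimes L_k$. The slices obtained by then fixing $\omega_j$ all lie in one sum of $s$ products of $\delta$-incoherent subspaces. Lemma \ref{lm:peel}, applied to these slices, writes $\calQ_SX$ as a sum of at most $k^{s-1}$ tensors $(N_1\kotimes N_k)X$ with
$$
N_j=P_j^\perp,\qquad N_l\in\{P_lM_{\pi l},\ M_{\pi l}-P_lM_{\pi l}\}\quad(l\ne j).
$$
All these matrices are contractions. The rows of $N_l$ have length at most $2\delta$ whenever $M_{\pi l}$ is flat, which fails for at most $s-1$ modes $l\ne j$. So each tensor in the sum is $F$-dominated for some $F$ containing $j$.

Carry this out for all $S$ and $j$, and let $g_F$ be the average of the functions $h$ attached to $F$. Their number is between one and a constant depending on $k$. Then $\|g_F\|_2\le1$, and
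\begin{align*}
|(\calQ X)(\omega)|&\le C\delta^{k-s}\max_Fg_F(\omega_F),\\
|(\calQ_SX)(\omega)|&\le C\delta^{k-s}\max_{F\ni j}g_F(\omega_F)\qquad(|S|>s,\ j\in S).
\end{align*}
Fix $\omega$ and let $F^*$ maximize $g_F(\omega_F)$. Every $S$ with $|S|>s$ contains a mode $j\notin F^*$. Using that mode in the second bound and summing over $S$ gives
$$
|(X-\calQ X)(\omega)|\le C\delta^{k-s}\max_{G\ne F^*}g_G(\omega_G).
$$
Consequently $|(X+\calQ X)(\omega)|\le C\delta^{k-s}g_{F^*}(\omega_{F^*})$. Multiplying the last two inequalities proves the lemma.

\section{Proof of Lemma \ref{lm:weight}}

Assume $r=\dim V\ge1$, and let $v_1,\ldots,v_d\in\R^r$ be the rows of a matrix whose columns form a basis of $V$. For $\gamma>0$, minimize
$$
\log\det B-\delta_1^2\sum_a\log w_a,\qquad B=\gamma I+\sum_aw_av_av_a^\top,
$$
over $w\in(0,1]^d$. A minimizer exists because the objective tends to infinity as any $w_a$ tends to zero. The first order conditions say that $\ell_a:=w_av_a^\top B^{-1}v_a\le\delta_1^2$, with equality if $w_a<1$. Since $\sum_a\ell_a\le r$, at most $r/\delta_1^2$ weights differ from one. By the Cauchy--Schwarz inequality, for all $a$ and $u\in\R^r$,
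$$
w_a(v_a^\top u)^2\le\ell_a\,u^\top Bu\le\delta_1^2\Big\{\gamma\|u\|_2^2+\sum_bw_b(v_b^\top u)^2\Big\}.
$$
Let $\gamma\to0$ along a sequence on which $w$ converges and the set $\{a:w_a<1\}$ is constant. The diagonal matrix formed by the square roots of the limiting weights has the required properties.

\begin{thebibliography}{99}
\small

\bibitem{BM} Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. {\it Conference on Learning Theory}.

\bibitem{CLPC} Cai, C., Li, G., Poor, H.V. and Chen, Y. (2022). Nonconvex low-rank tensor completion from noisy data. {\it Operations Research} {\bf 70}.

\bibitem{CR} Cand\`es, E.J. and Recht, B. (2009). Exact matrix completion via convex optimization. {\it Foundations of Computational Mathematics} {\bf 9}.

\bibitem{CT} Cand\`es, E.J. and Tao, T. (2010). The power of convex relaxation: near-optimal matrix completion. {\it IEEE Transactions on Information Theory} {\bf 56}.

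\bibitem{CLM} Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. {\it Innovations in Theoretical Computer Science}.

\bibitem{DL} De Lathauwer, L. (2008). Decompositions of a higher-order tensor in block terms, Part II: definitions and uniqueness. {\it SIAM Journal on Matrix Analysis and Applications} {\bf 30}.

\bibitem{dSL} de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. {\it SIAM Journal on Matrix Analysis and Applications} {\bf 30}.

\bibitem{FKS} Friedman, J., Kahn, J. and Szemer\'edi, E. (1989). On the second eigenvalue of random regular graphs. {\it ACM Symposium on Theory of Computing}.

\bibitem{GPY} Ghadermarzy, N., Plan, Y. and Y\i lmaz, \"O. (2019). Near-optimal sample complexity for convex tensor completion. {\it Information and Inference} {\bf 8}. arXiv:1711.04965.

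\bibitem{HT} Hamaguchi, H. and Tanigawa, S. (2024). Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

\bibitem{JMD} Jain, P., Meka, R. and Dhillon, I. (2010). Guaranteed rank minimization via singular value projection. {\it Advances in Neural Information Processing Systems}.

\bibitem{JO} Jain, P. and Oh, S. (2014). Provable tensor factorization with missing data. {\it Advances in Neural Information Processing Systems}.

\bibitem{LM} Liu, A. and Moitra, A. (2020). Tensor completion made practical. arXiv:2006.03134.

\bibitem{PS} Potechin, A. and Steurer, D. (2017). Exact tensor completion with sum-of-squares. {\it Conference on Learning Theory}. arXiv:1702.06237.

\bibitem{RSS} Rabani, Y., Schulman, L.J. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. {\it Innovations in Theoretical Computer Science}.

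\bibitem{Tr} Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics} {\bf 12}.

\bibitem{VS} Vandermeulen, R.A. and Scott, C.D. (2019). An operator theoretic approach to nonparametric mixture models. {\it Annals of Statistics} {\bf 47}.

\bibitem{XY} Xia, D. and Yuan, M. (2019). On polynomial time methods for exact low-rank tensor completion. {\it Foundations of Computational Mathematics} {\bf 19}. arXiv:1702.06980.

\bibitem{YZ16} Yuan, M. and Zhang, C.-H. (2016). On tensor completion via nuclear norm minimization. {\it Foundations of Computational Mathematics} {\bf 16}.

\bibitem{YZ17} Yuan, M. and Zhang, C.-H. (2017). Incoherent tensor norms and their applications in higher order tensor completion. {\it IEEE Transactions on Information Theory} {\bf 63}. arXiv:1606.03504.

\end{thebibliography}

\end{document}
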